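# Stochastic gradient descent turns Gaussian initialization into power-law weight spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrices of trained neural networks often have heavy-tailed spectra, although they start out Gaussian. The multiplicative noise of stochastic gradient descent (SGD) has been proposed as the cause. However, the existing theorems describe the law of the iterate over independent runs, not the eigenvalues of one trained matrix.

We prove that minibatch noise produces a heavy-tailed spectrum within a single network. We study two-layer parametric ReLU networks whose width is proportional to the input dimension $d$. They are trained from a small Gaussian initialization on isotropic Gaussian inputs, during the initial plateau of a task without linear signal. With weight decay and Gaussian activation noise, the fraction of eigenvalues above $x$ lies between two powers of $x$, on a range that grows exponentially with training time.

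The powers are governed by a number $\alpha$, determined by the ground state of a sextic oscillator. It increases with $b\lambda/(\eta\sqrt d)$, where $b$, $\lambda$ and $\eta$ are the batch size, weight decay and stepsize. When $\alpha<2$, the tail index of the spectrum equals $\alpha$ for the absolute value activation and lies between $\alpha$ and $3.8\alpha$ for ReLU. For plain SGD, without weight decay or added noise, the tail eventually becomes heavier than any given power.

## 1 Introduction

Neural networks are usually initialized with independent Gaussian weights. For a weight matrix $W$, the eigenvalues of $WW^T$ then follow the Marchenko–Pastur law, which has compact support. After training they often have a power-law tail, which is heavier for smaller batches (Martin and Mahoney, 2021). Heavy tails have also been reported in the gradient noise (Şimşekli et al., 2019).

These observations led Gürbüzbalaban and Hu (2021) to design initializations that preserve a fractional moment across layers, instead of the variance. Their theorems concern the forward pass of an untrained network. Their premise is that training makes the weights of a network heavy-tailed.

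The standard explanation of this premise is multiplicative noise. For linear regression, SGD is an affine random recursion, and the theorem of Kesten (1973) gives its stationary law a power tail (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Such a theorem concerns rare runs in which the whole iterate is large. With isotropic Gaussian inputs and independent label noise, the stationary error is rotation invariant, so in high dimension its coordinates look Gaussian within each run.

The empirical finding is different: one trained matrix has eigenvalues of many different sizes. We ask whether SGD can create such a spectrum from light-tailed isotropic data, and what determines the exponent.

**Contributions.** We answer these questions for two-layer networks in which both layers are trained by discrete-time SGD with one constant stepsize.

- Each neuron converges to an explicit two-dimensional diffusion, in which the multiplicative noise survives in high dimension (Theorem 1).
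- We determine the growth rate of every fractional moment of this diffusion, and its tail index $\alpha$ (Proposition 2 and Theorem 3).
- Our main result shows that, with high probability, the spectrum of a single trained weight matrix obeys power-law bounds from above and below (Theorem 6). The lower bound holds however strong the weight decay is on our scale.
- For small $\alpha$, a small fraction of the neurons carries almost all of the norm of $W$ (Corollary 8).
- Heavy-tailed spectra also arise without any regularization (Theorem 9).

To our knowledge, this is the first proof that SGD creates a polynomial tail in the spectral distribution of a weight matrix when no power law is present in the data, the target, the noise or the initialization. Remark 10 states the limits of the result.

**Related literature.** The closest rigorous results are the Kesten-type theorems above and their refinement by Damek and Mentemeier (2024). Related multiplicative recursions govern the stability of SGD and its loss spikes (Chemnitz and Engel, 2024; Gess and Heydecker, 2026), and signal propagation at initialization (Gürbüzbalaban and Hu, 2021; Kogler et al., 2026). Barsbey et al. (2021) derive compressibility from the assumption that the neurons of a wide trained network become independent and heavy-tailed. Wan et al. (2024) obtain such a limit by injecting noise that is itself heavy-tailed.

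At proportional width, small stepsizes leave the bulk of the spectrum unchanged (Wang et al., 2023), and one large step adds a low-rank spike to the weights (Ba et al., 2022; Dandi et al., 2024). Heavy-tailed spectra have been observed after repeated large or adaptive steps (Wang et al., 2023; Kothapalli et al., 2024). They have also been studied through postulated matrix ensembles or noise models (Hodgkinson et al., 2025; Olsen et al., 2025), and through targets that contain a power law (Defilippis et al., 2025).

Our diffusion limit follows the approach of Saad and Solla (1995) and Ben Arous et al. (2022). The passage from one neuron to one network adapts the reverse hypercontractive inequality of Borell (1982), using the martingale method of Neveu (1976).

**Notation.** Conventions are collected in Appendix A. All proofs are in the appendix.

## 2 Preliminaries and Setting

**Networks and activation functions.** Fix $a\in[-1,1)$, and let $\phi(z)=z$ for $z>0$ and $\phi(z)=az$ for $z\le0$. This is ReLU for $a=0$, Leaky ReLU for $0<a<1$, and the absolute value for $a=-1$. For standard Gaussians $Z,Z'$ with correlation $\rho$, put

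$$D=\mathbb E\phi'(Z)^2=\frac{1+a^2}{2},\qquad V=\operatorname{var}\phi(Z)=D-\frac{(1-a)^2}{2\pi},$$

$$h_0(\rho)=\operatorname{corr}(\phi(Z),\phi(Z')),\qquad h_1(\rho)=\frac{\mathbb E\phi'(Z)\phi'(Z')}{D}=\frac{(1+a)^2+(1-a)^2\frac2\pi\arcsin\rho}{2(1+a^2)}.$$

Both functions are power series with nonnegative coefficients summing to one, and $h_0(0)=0$. On $[0,1]$, the function $h_1$ is strictly convex and has infinite slope at $1$. Its smallest fixed point $\rho_a\ge0$ therefore satisfies $\rho_a<1$ and $h_1'(\rho_a)<1$. Set

$$c_a=h_0(\rho_a)<1.$$

For the absolute value, $c_{-1}=0$. For ReLU, $\rho_0\approx0.790$ and $c_0\approx0.735$, so $1/(1-c_0)<3.8$.

The network is

$$f(x)=\sum_{j=1}^m v_j\Big(\phi(\langle w_j,x\rangle)+\nu\sigma\sqrt{dV}\,\omega_j\Big),$$

and $W\in\mathbb R^{m\times d}$ has rows $w_j$. Here $\sigma$ is the initialization scale, and the $\omega_j$ are independent standard Gaussians drawn afresh for every example. The constant $\nu\ge0$ is the level of activation noise. The choice $\nu=0$ gives the ordinary network.

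**Training.** The parameters $(W,v)$ follow online SGD with logistic loss and weight decay:

$$(W,v)\leftarrow(1-\eta\lambda)(W,v)-\frac\eta b\sum_{i=1}^b\nabla\log\big(1+e^{-y_if(x_i)}\big).$$

Two combinations of the hyperparameters will matter:

$$\delta=\frac{\eta^2\sqrt{dDV}}{4b},\qquad \kappa=\frac{2\eta\lambda}{\delta}=\frac{8\,b\lambda}{\eta\sqrt{dDV}}.\tag{2.1}$$

We let $d\to\infty$ under the following assumptions.

- **(A1)** The input is $x\sim\mathcal N(0,I_d)$, and the label $y=\pm1$ satisfies $\mathbb E[y\mid x]=g(Ux)$. The matrix $U$ has a fixed number of orthonormal rows, and $g$ is a fixed function. Moreover, $\mathbb Ey=0$ and $\mathbb E[yx]=0$. Each batch contains $b/2$ fresh independent examples from each class.
- **(A2)** We have $m\to\infty$ and $m/d\to\psi\in[0,\infty)$. The even integer $b$ and the numbers $\kappa,\nu\ge0$ are fixed. Also $\delta=\gamma d^{-\iota}$, with $\gamma>0$ fixed and $\iota=1$. For random labels ($g=0$), any fixed $\iota\ge1$ is allowed.
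- **(A3)** The initial entries of $W$ and $v$ are independent $\mathcal N(0,\sigma^2)$ variables, with $0<\sigma^2\le d^{-2-\iota/2}$.

Assumption (A1) covers XOR, higher parities, balanced even targets and random labels. For targets without linear signal, SGD begins with a long search phase (Ben Arous et al., 2021). We call step $\lfloor t/\delta\rfloor$ *time* $t$. For $\iota=1$, the number of examples used by time $t$ is proportional to $td$.

**The spectrum.** Let $Q=WW^T/(\sigma^2d)$, and at time $t$ define

$$F_t(x)=\frac1m\#\{\text{eigenvalues of }Q\text{ above }x\},\qquad N_t(x)=\frac1m\#\{j:Q_{jj}>x\}.$$

These random functions describe one run. At initialization, $F_0(x)\to0$ for every $x>(1+\sqrt\psi)^2$.

## 3 Fractional Moments of a Single Neuron

Each step adds to $w_j$ an almost orthogonal vector of length proportional to $|v_j|$. In turn, $v_j$ receives noise proportional to $|w_j|$. Since $v_j$ is a scalar, this feedback does not average out as $d$ grows. Write

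$$A_j=(dD/V)^{1/4}\,v_j/(\sigma\sqrt d).$$

**Theorem 1 (Diffusion limit).** *Assume (A1)–(A3). For fixed $j$, the process $(A_j,Q_{jj})$ converges in law, on bounded time intervals, to the solution of*

$$dA_t=-\tfrac\kappa2A_t\,dt+\sqrt{R_t+\nu^2}\,dB_t,\qquad dR_t=(A_t^2-\kappa R_t)\,dt,\qquad (A_0,R_0)=(0,1).\tag{3.1}$$

*In every joint subsequential limit of finitely many neurons, the driving processes are Brownian motions in a common filtration, with $|d\langle B_j,B_l\rangle|\le c_a\,dt$ for $j\ne l$. In particular, the limiting neurons are independent when $a=-1$.*

Let $\Pi$ be the probability measure with density proportional to $e^{-z^4/4}$. Define

$$\Lambda(p)=\sup_{\int\chi^2d\Pi=1}\Big\{p\int z^2\chi^2\,d\Pi-\frac12\int\chi'^2\,d\Pi\Big\},\qquad \kappa_0=\int z^2d\Pi=\frac{2\Gamma(3/4)}{\Gamma(1/4)}\approx0.676.\tag{3.2}$$

**Proposition 2 (Characterization and monotonicity of the index).** *The number $-\Lambda(p)$ is the ground state energy of $-\frac12\partial_z^2+\frac18z^6-(p+\frac34)z^2$. For each $\kappa>\kappa_0$, the equation*

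$$\Lambda(\alpha)=\kappa\alpha$$

*has a unique positive solution $\alpha=\alpha(\kappa)$. It increases continuously and strictly from $0$ to $\infty$. Moreover, $\alpha(1)=1$, $\alpha(\sqrt2)=2$, and $\alpha(\kappa)\sim\frac{27}{32}\kappa^2$ as $\kappa\to\infty$.*

**Theorem 3 (Moments and tail of one neuron).** *Let $R_t$ solve (3.1).*

*(i) If $\nu=0$, then $t^{-1}\log\mathbb ER_t^p\to\Lambda(p)-\kappa p$ for every $p>0$.*

*(ii) If $\nu>0$ and $\kappa>\kappa_0$, then $\sup_t\mathbb ER_t^p<\infty$ for $0<p<\alpha$. For every $q>\alpha$ there is $C$ such that*

$$\mathbb P(R_t>x)\ge x^{-q}/C\qquad\text{for }x\ge1,\quad t\ge C(1+\log x).\tag{3.3}$$

*(iii) If $\nu=0$, then $t^{-1}\log R_t\to\kappa_0-\kappa$ almost surely. For every $q>0$, (3.3) holds with $e^{(\kappa-\kappa_0)t}R_t$ in place of $R_t$.*

**Remark 4 (Moment-preserving weight decay).** By (i), the $s$-th moment of the norm $\sqrt{R_t}$ grows exponentially if $\kappa<\bar\kappa(s):=2\Lambda(s/2)/s$, and decays exponentially if $\kappa>\bar\kappa(s)$. This is the counterpart, in training time, of the critical variance that Gürbüzbalaban and Hu (2021) found in depth. As in their result for linear networks, additive noise turns the critical moment into a tail index.

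## 4 The Spectrum of a Trained Network

Theorem 3 still averages over runs, and two difficulties separate it from a statement about one matrix. All neurons see the same examples, so their rare large values might occur in the same rare runs. Large neurons might also be aligned, and then contribute few large eigenvalues. The next theorem controls both effects, with constants that do not depend on time.

**Theorem 5 (From one neuron to the spectrum).** *Assume (A1)–(A3). Fix $\mu>1/(1-c_a)$ and put $L=2/(1-\rho_a)$. There are $C,\theta>0$ such that the following hold for all $t,x>0$ and $\varepsilon\in(0,1)$.*

*(i) $\displaystyle\limsup_{d\to\infty}\mathbb P\big(F_t(x)<\varepsilon\,\mathbb P(R_t>Lx)^\mu\big)\le C\varepsilon^\theta$.*

*(ii) If $H>0$ and $H\ge\mathbb P(R_t\ge x)+\psi\,\mathbb E\min(R_t/x,1)^2$, then*

$$\limsup_{d\to\infty}\mathbb P\big(F_t(3x)>H/\varepsilon\big)\le C\varepsilon^\theta.$$

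*Both statements also hold for $N_t$, with $\psi$ replaced by $0$ in (ii).*

Combining Theorems 3 and 5 gives the main result.

**Theorem 6 (Power-law spectrum).** *Assume (A1)–(A3), $\nu>0$ and $\kappa>\kappa_0$. Fix $\varepsilon>0$ and exponents*

$$0<p<\min(\alpha,2),\qquad p'>\frac{\alpha}{1-c_a}.$$

*There is $C$ such that, for every $t\ge C$ and all sufficiently large $d$, with probability at least $1-\varepsilon$,*

$$C^{-1}x^{-p'}\le F_t(x)\le Cx^{-p}\qquad\text{for all }1\le x\le e^{t/C}.\tag{4.1}$$

*The same holds for $N_t$. The restriction $p<2$ is not needed for $N_t$, nor for $F_t$ when $\psi=0$.*

**Remark 7 (Dependence on the hyperparameters).** Suppose $\kappa_0<\kappa\le\sqrt2$. In the sense of (4.1), the tail index of the spectrum is then exactly $\alpha$ for the absolute value, and lies in $[\alpha,3.8\alpha]$ for ReLU. By (2.1) and Proposition 2, a larger stepsize, a smaller batch or a weaker weight decay lowers $\alpha$. The index $\alpha$ does not depend on $\nu$, $\sigma$, $\psi$ or the target.

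When the tail index is below one, the mean squared weight is dominated by a few neurons.

**Corollary 8 (Compressibility).** *In the setting of Theorem 6, suppose $\alpha<1-c_a$, and fix $\varepsilon>0$. For every sufficiently large $t$ and all sufficiently large $d$, with probability at least $1-\varepsilon$, the $\lceil\varepsilon m\rceil$ longest rows of $W$ carry at least a fraction $1-\varepsilon$ of $\|W\|_F^2$.*

The activation noise serves to stop small neurons from shrinking indefinitely. Without it, the spectrum keeps spreading.

**Theorem 9 (Plain SGD).** *Assume (A1)–(A3) with $\nu=0$ and any $\kappa\ge0$. Put $s_t=e^{(\kappa_0-\kappa)t}$.*

*(i) For every $c>0$, $F_t(e^{ct}s_t)\to0$ in probability as $d\to\infty$ and then $t\to\infty$.*

*(ii) For all $p,\varepsilon>0$ there is $C$ such that, for every $t\ge C$ and all sufficiently large $d$, with probability at least $1-\varepsilon$,*

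$$F_t(xs_t)\ge C^{-1}x^{-p}\qquad\text{for all }1\le x\le e^{t/C}.$$

**Remark 10 (Scope).** The dimension tends to infinity at fixed $t$. The network output stays small on this time scale, so the theorems describe the plateau and not the later fitting of the target. For $a>-1$ we bound the tail index but do not identify it. For $\alpha>2$ and $\psi>0$, our upper bound on the spectrum reaches only exponents below $2$.

## 5 Conclusion

We have proved that SGD can turn a Marchenko–Pastur spectrum into a power-law spectrum within one run, on isotropic Gaussian data. The cause is the feedback between the output weight of a neuron and the norm of its input weights. The exponent bounds are set by the fractional moment that training preserves. The effect occurs even with random labels, so a heavy-tailed spectrum alone does not show that a network has learned its target. The exact index for ReLU, and the behavior of the tail after the plateau, remain open.

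## References

- Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*.
- Barsbey, M., Sefidgaran, M., Erdogdu, M. A., Richard, G., and Şimşekli, U. (2021). Heavy tails in SGD and compressibility of overparametrized neural networks. *NeurIPS*.
- Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- Ben Arous, G., Gheissari, R., and Jagannath, A. (2022). High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*.
- Bhattacharya, R. N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
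- Chemnitz, D. and Engel, M. (2024). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- Damek, E. and Mentemeier, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. Preprint.
- Dandi, Y., et al. (2024). A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
- Defilippis, L., et al. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime. Preprint.
- Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- Gess, B. and Heydecker, D. (2026). Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079.
- Gürbüzbalaban, M. and Hu, Y. (2021). Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*.
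- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML*.
- Hodgkinson, L. and Mahoney, M. W. (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.
- Hodgkinson, L., Wang, Z., and Mahoney, M. W. (2025). Models of heavy-tailed mechanistic universality. *ICML*.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- Kogler, C., Schwarz, T., and Kittle, S. (2026). Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.
- Kothapalli, V., et al. (2024). Crafting heavy-tails in weight matrix spectrum without gradient noise. Preprint.
- Martin, C. H. and Mahoney, M. W. (2021). Implicit self-regularization in deep neural networks: Evidence from random matrix theory and implications for learning. *JMLR* 22.
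- Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.
- Olsen, B. R., et al. (2025). From SGD to spectra: A theory of neural network weight dynamics. arXiv:2507.12709.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
- Saad, D. and Solla, S. A. (1995). Exact solution for on-line learning in multilayer neural networks. *Phys. Rev. Lett.* 74.
- Şimşekli, U., Sagun, L., and Gürbüzbalaban, M. (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.
- Turbiner, A. V. (1988). Quasi-exactly-solvable problems and sl(2) algebra. *Comm. Math. Phys.* 118.
- Wan, Y., Barsbey, M., Zaidi, A., and Şimşekli, U. (2024). Implicit compressibility of overparametrized neural networks trained with heavy-tailed SGD. *ICML*.
- Wang, Z., Engel, A., Sarwate, A., Dumitriu, I., and Chiang, T. (2023). Spectral evolution and invariance in linear-width neural networks. *NeurIPS*.

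# Appendix

## A Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. The principal submatrix of $M$ on an index set $J$ is $M_J$. The symbol $\mathbb E_k$ denotes expectation given the initialization and the first $k$ steps. A superscript $+$ marks the value after the next step.

Constants $c,C>0$ may depend on the fixed parameters and on moment orders. They do not depend on $d$, and they depend on a time horizon $T$ only when written $c_T,C_T$. Estimates for SGD hold for $d$ above a threshold that may depend on $T$. When $g=0$ we set $U=0$.

## B Proof of Theorem 1

Fix $T$ and consider steps $k\le T/\delta$. Put

$$u_j=\frac{w_j}{\sigma\sqrt d},\qquad \beta=1-\frac{\kappa\delta}2,\qquad e_i=y_i-\tanh\frac{f(x_i)}2.$$

By the homogeneity of $\phi$, SGD is exactly the recursion

$$A_j^+=\beta A_j+\sqrt\delta\,\xi_j,\qquad u_j^+=\beta u_j+\sqrt{\delta/d}\,A_jG_j,$$

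where

$$\xi_j=\frac1{\sqrt b}\sum_ie_i\Big(\frac{\phi(\langle u_j,x_i\rangle)}{\sqrt V}+\nu\omega_{ij}\Big),\qquad G_j=\frac1{\sqrt{bD}}\sum_ie_i\phi'(\langle u_j,x_i\rangle)x_i.$$

Since $Q_{jl}=\langle u_j,u_l\rangle$, it follows that

$$Q_{jl}^+=\beta^2Q_{jl}+\beta\sqrt{\delta/d}\,\big(A_j\langle G_j,u_l\rangle+A_l\langle G_l,u_j\rangle\big)+\delta A_jA_l\frac{\langle G_j,G_l\rangle}{d}.\tag{B.1}$$

We compare $Q$ with quantities that depend only on the paths of the $A_j$. Start from $r_j=1$ and $K=0$, and set

$$r_j^+=\beta^2r_j+\delta A_j^2,\qquad K_{jl}^+=\beta^2K_{jl}+\delta A_jA_l\,h_1\Big(\frac{K_{jl}}{\sqrt{r_jr_l}}\Big).\tag{B.2}$$

The second recursion is also used for $j=l$. At every step,

$$r_j\ge c_T,\qquad K\succeq0,\qquad K_{jj}\le\rho_ar_j,\qquad |K_{jl}|\le\rho_a\sqrt{r_jr_l}.\tag{B.3}$$

Indeed, $r_j\ge\beta^{2k}$. The Schur product theorem propagates $K\succeq0$, and $h_1(\rho_a)=\rho_a$ propagates the diagonal bound. These two facts imply the last bound.

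Let $\Delta=\operatorname{diag}(r_j)$, and define the error matrix $P$ by

$$Q=K+\operatorname{diag}(r_j-K_{jj})+\Delta^{1/2}P\Delta^{1/2}.\tag{B.4}$$

Put $X_j=1+A_j^2+r_j$. Let $\tau$ be the first step at which one of the bounds

$$X_j\le d^{1/20},\qquad |P_{jl}|\le d^{-1/4},\qquad |Uu_j|\le d^{-2/5}\tag{B.5}$$

fails for some $j,l$. We also use

$$\rho_{jl}=\frac{Q_{jl}}{\sqrt{Q_{jj}Q_{ll}}},\qquad o_j=\frac{|Uu_j|}{|u_j|},\qquad \zeta_j=\frac{A_j}{\sqrt{r_j^+}},\qquad \epsilon_d=d^{-\iota/2-1/6}.$$

Before $\tau$, we have $r_j/2\le Q_{jj}\le2r_j$, $r_j/2\le r_j^+\le2r_j$ and $o_j^2\le\epsilon_d$.

**Lemma 11 (One step).** *Let $k<\tau$, and let $v\neq0$ be a vector determined by the first $k$ steps. All conditional moments of $\xi_j/\sqrt{X_j}$, $\langle G_j,v\rangle/|v|$ and $|G_j|^2/d$ are bounded. Moreover,*

$$|\mathbb E_k\xi_j|\le C\epsilon_d\sqrt{X_j},\qquad \mathbb E_k\xi_j\xi_l=\sqrt{Q_{jj}Q_{ll}}\,h_0(\rho_{jl})+\nu^21_{j=l}+O\big(\epsilon_d\sqrt{X_jX_l}\big),$$

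$$|\mathbb E_k\langle G_j,v\rangle|\le C\big(o_j|Uv|+\epsilon_d|v|\big),\qquad \mathbb E_k\langle G_j,G_l\rangle/d=h_1(\rho_{jl})+O(d^{-2/3}).$$

*Proof.* Given its label $y$, an input has density $1+yg(Ux)\le2$ with respect to the standard Gaussian. Together with $|e_i|\le2$, this gives the moment bounds.

By (A3) and (B.5), every conditional $L^q$ norm of $f(x_i)$ is at most

$$C\sigma^2d^{3/4}\sum_jX_j\le Cd^{-\iota/2-1/5}\le\epsilon_d.$$

Since $|e_i-y_i|\le|f(x_i)|/2$, Hölder's inequality lets us replace $e_i$ by $y_i$ within the stated errors. Because the batch is balanced, any integrable function $\Phi$ satisfies

$$\sum_iy_i\mathbb E\Phi(x_i)=b\,\mathbb E[g(Ux)\Phi(x)],\qquad \sum_i\mathbb E\Phi(x_i)=b\,\mathbb E\Phi(x),$$

where $x$ is standard Gaussian.

Let $u$ be a unit vector with $o=|Uu|\le1/2$. Given $Ux$, the variable $\langle u,x\rangle$ is Gaussian with mean $s=\langle Uu,Ux\rangle$ and variance $1-o^2$. The conditional mean of $\phi(\langle u,x\rangle)$ is therefore an affine function of $s$, up to $O(s^2)$.

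Next, split $v$ into its components in and orthogonal to the row space of $U$. The orthogonal component contributes a multiple of the Gaussian density at $s/\sqrt{1-o^2}$. This gives

$$\mathbb E[\phi'(\langle u,x\rangle)\langle v,x\rangle\mid Ux]=\langle Uv,Ux\rangle\Big(\frac{1+a}2+O(|s|)\Big)+\text{const}+O(|v|s^2).$$

By (A1), $g(Ux)$ is orthogonal to affine functions. Hence

$$|\mathbb E[g\,\phi(\langle u,x\rangle)]|\le Co^2,\qquad |\mathbb E[g\,\phi'(\langle u,x\rangle)\langle v,x\rangle]|\le C(o|Uv|+o^2|v|).$$

These prove the two bounds on means.

Write $\phi_j=\phi(\langle u_j,x\rangle)$. The covariance of $\phi_j$ and $\phi_l$ within a class, averaged over the two classes, equals their Gaussian covariance minus $\mathbb E[g\phi_j]\mathbb E[g\phi_l]$. This proves the formula for $\mathbb E_k\xi_j\xi_l$.

In $\mathbb E_k\langle G_j,G_l\rangle/d$, the terms from a single example sum to $h_1(\rho_{jl})$, because $|x|$ and $x/|x|$ are independent. Terms from two different examples are $d^{-1}$ times inner products of bounded mean vectors. ∎

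**Lemma 12 (The error contracts).** *For $k<\tau$,*

$$P_{jl}^+=\Theta_kP_{jl}+Y_k+H_k,\tag{B.6}$$

*where $\Theta_k$ and $H_k$ are determined by the first $k$ steps and $\mathbb E_kY_k=0$. With $\Xi=1+\zeta_j^2+\zeta_l^2$,*

$$|\Theta_k|\le e^{-c\delta\zeta_j^2},\qquad (\mathbb E_k|Y_k|^q)^{1/q}\le C\sqrt{\delta/d}\;\Xi,$$

$$|H_k|\le C\delta\,\Xi\,\big(d^{-2/3}+1_{j\ne l}(|P_{jj}|+|P_{ll}|)\big).$$

*Proof.* Divide the last two terms of (B.1) by $(r_j^+r_l^+)^{1/2}$, and let $Y_k$ be the centered part of their sum. Lemma 11 bounds $Y_k$ and shows that the conditional mean is

$$\delta\zeta_j\zeta_lh_1(\rho_{jl})+O(\delta\,\Xi\,d^{-2/3}).$$

Subtract (B.2), noting that $\beta^2r_j/r_j^+=1-\delta\zeta_j^2$. For $j=l$, this gives the claim with $\Theta_k=1-\delta\zeta_j^2$.

For $j\ne l$, put $\bar\rho=K_{jl}/\sqrt{r_jr_l}$. Then

$$\rho_{jl}-\bar\rho=P_{jl}+O(|P_{jj}|+|P_{ll}|).$$

Both $\rho_{jl}$ and $\bar\rho$ lie within $Cd^{-1/4}$ of $[-\rho_a,\rho_a]$. Hence $h_1(\rho_{jl})-h_1(\bar\rho)=\ell\,(\rho_{jl}-\bar\rho)$ for some $\ell\in[0,1-2c]$. Take

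$$\Theta_k=\sqrt{(1-\delta\zeta_j^2)(1-\delta\zeta_l^2)}+\delta\ell\zeta_j\zeta_l.$$

The arithmetic-geometric mean inequality gives $|\Theta_k|\le1-c\delta(\zeta_j^2+\zeta_l^2)$. ∎

We use the inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$, valid for $q\ge2$ when $\mathbb E[Y\mid X]=0$ (Rio, 2009, Proposition 2.1). By induction, every solution of a recursion of the form (B.6) with $|\Theta_k|\le1$ satisfies

$$\|P(n)\|_q\le\|P(0)\|_q+\sum_{k<n}\|H_k\|_q+\Big((q-1)\sum_{k<n}\|Y_k\|_q^2\Big)^{1/2}.\tag{B.7}$$

**Lemma 13 (A priori bounds).** *For every $q\ge2$ and $k\le T/\delta$,*

$$\|X_j(k\wedge\tau)\|_q\le C_T,\qquad \|P_{jl}(k\wedge\tau)\|_q\le C_Td^{-1/2}.$$

*Furthermore, $\mathbb P(\tau\le T/\delta)\to0$.*

*Proof.* Before $\tau$, Lemma 11 gives $\mathbb E_k(X_j^+-X_j)\le C\delta X_j$. It also bounds each conditional $L^q$ norm of this increment by $C\sqrt\delta X_j$. For integer $q$, the binomial expansion yields $\mathbb E_k(X_j^+)^q\le(1+C\delta)X_j^q$. This proves the first estimate.

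For the second, note that $\zeta_j^2\le C_TX_j$ and $\|P_{jl}(0)\|_q\le Cd^{-1/2}$. Apply (B.7), first with $j=l$ and then with $j\ne l$.

With $q$ large, Markov's inequality and a union bound show that the first two conditions of (B.5) hold up to and including step $\tau\wedge\lfloor T/\delta\rfloor$, with probability tending to one.

The third condition matters only when $\iota=1$. Consider $y_k=\beta^{-k}Uu_j(k)$, stopped at $\tau$. By Burkholder's inequality, its initial value and the maximum of its martingale part have $L^q$ norms at most $C_Td^{-1/2}$. With probability tending to one, both are at most $d^{-9/20}$ for every $j$.

By Lemma 11, the conditional mean increment of $y_k$ has norm at most

$$C_T\delta\big(|\zeta_j|\,|y_k|+d^{1/40}\epsilon_d\big).$$

For $n\le\tau\wedge(T/\delta)$, we also have

$$\sum_{k<n}\delta\zeta_j^2\le-\sum_{k<n}\log(1-\delta\zeta_j^2)=\log\frac{r_j(n)}{\beta^{2n}}\le C_T\log d.$$

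Cauchy–Schwarz and Gronwall's inequality now give $|y_n|\le C_Td^{-9/20}e^{C_T\sqrt{\log d}}<d^{-2/5}$. ∎

*Proof of Theorem 1.* By Lemma 13, we may stop at $\tau$ and replace $Q_{jj}$ by $r_j$. Let $M_j=\sum\sqrt\delta(\xi_j-\mathbb E_k\xi_j)$. By Lemma 11 and (B.5),

$$A_j(n)=A_j(0)-\frac\kappa2\sum_{k<n}\delta A_j(k)+M_j(n)+o(1)$$

uniformly in $n$, and $A_j(0)\to0$ in probability. Burkholder's inequality gives $\mathbb E|M_j(n)-M_j(k)|^4\le C_T\delta^2|n-k|^2$. Consequently, any finite family of the interpolated processes $A_j,r_j,M_j$, together with the predictable covariations, is tight.

The moment bounds ensure that the martingale identities pass to each subsequential limit. By Lemma 11 and (B.3), the limiting martingales satisfy

$$d\langle M_j\rangle=(R_j+\nu^2)\,dt,\qquad |d\langle M_j,M_l\rangle|\le c_a\sqrt{R_jR_l}\,dt\quad(j\ne l).$$

Lévy's characterization shows that $B_j=\int(R_j+\nu^2)^{-1/2}dM_j$ are Brownian motions with the asserted covariations. Together with (B.2), this gives (3.1).

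Every solution satisfies $R_t\ge e^{-\kappa t}$, and the coefficients are locally Lipschitz on $\{R>0\}$. The Lyapunov function $1+A^2+R$ rules out explosion. Thus (3.1) has a unique strong solution, which identifies the limit. ∎

## C Proof of Proposition 2

Formula (3.2) gives the top of the spectrum of

$$\mathcal H_p=\tfrac12\partial_z^2-\tfrac12z^3\partial_z+pz^2\quad\text{on }L^2(\Pi).$$

Multiplication by $e^{-z^4/8}$ conjugates $-\mathcal H_p$ to the stated Schrödinger operator. Its potential is confining. Hence $\Lambda(p)$ is a simple isolated eigenvalue, analytic in $p$, and it is the only eigenvalue with a positive eigenfunction.

At $p=0$ that eigenfunction is constant, so $\Lambda(0)=0$ and $\Lambda'(0)=\kappa_0$. For $p>0$ it is not constant. Using it as a test function at a larger parameter shows that $\Lambda(p)/p$ is strictly increasing.

As $p\to\infty$,

$$\Lambda(p)\sim\max_z(pz^2-z^6/8)=\sqrt{32/27}\;p^{3/2}.$$

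The upper bound follows by dropping the kinetic energy. For the lower bound, translate a fixed bump function to the maximizer; the error is $O(p)$.

Finally, the operator is quasi-exactly solvable (Turbiner, 1988). Direct calculation gives

$$\mathcal H_1(1+z^2)=1+z^2,\qquad \mathcal H_2(1+2\sqrt2z^2+z^4)=2\sqrt2\,(1+2\sqrt2z^2+z^4).$$

Thus $\Lambda(1)=1$ and $\Lambda(2)=2\sqrt2$. All claims follow by inverting $p\mapsto\Lambda(p)/p$. ∎

## D Proof of Theorem 3

Put $S=R+\nu^2$ and $z=A/\sqrt S$. Itô's formula gives

$$dz=dB-\frac z2\Big(z^2+\frac{\kappa\nu^2}{S}\Big)dt,\qquad dS=\big((z^2-\kappa)S+\kappa\nu^2\big)dt.\tag{D.1}$$

With $I(s,t)=\int_s^t(z_u^2-\kappa)\,du$, we obtain

$$S_t=S_0e^{I(0,t)}+\kappa\nu^2\int_0^te^{I(s,t)}ds.\tag{D.2}$$

**Upper bounds.** By Tanaka's formula, $|z|$ is a reflected diffusion with drift at most $-|z|^3/2$. Let $\bar z$ be the stationary reflected diffusion with drift $-\bar z^3/2$, driven by the same Brownian motion as $|z|$. The process $(|z|-\bar z)_+$ starts at zero and cannot increase, so $|z|\le\bar z$.

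The process $\bar z$ has the law of the absolute value of the stationary diffusion with generator $\mathcal H_0$. The Feynman–Kac formula and the spectral theorem therefore give, for all $p,q>0$,

$$\sup_t\mathbb E|z_t|^q<\infty,\qquad \mathbb Ee^{pI(s,t)}\le e^{(\Lambda(p)-\kappa p)(t-s)}.\tag{D.3}$$

This proves the upper bound in (i).

For (ii), split the integral in (D.2) into unit intervals to get

$$S_t\le C\sum_{0\le n\le t}e^{I((t-n-1)_+,\,t)}.$$

If $p<\alpha$, the $p$-th moments of the summands decay geometrically in $n$. Minkowski's inequality for $p\ge1$, or subadditivity for $p<1$, gives $\sup_t\mathbb ES_t^p<\infty$.

**Lower bounds.** We use the change of measure of Donsker and Varadhan (1975). By approximation, the supremum in (3.2) may be restricted to smooth positive $\chi$ that are constant outside a compact set. For such a normalized $\chi$, put

$$M=\int z^2\chi^2\,d\Pi,\qquad E=\tfrac12\int\chi'^2\,d\Pi.$$

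Suppose that $\nu=0$ or $M>\kappa$. We claim that, for all $\varepsilon,\ell>0$ and all large $T$,

$$\mathbb P\Big(\int_0^Tz^2dt\ge(M-\varepsilon)T\Big)\ge e^{-(E+\varepsilon)T},\tag{D.4}$$

uniformly over initial states with $|z_0|\le\ell$.

Let $\tilde{\mathbb P}$ be the law under which $z$ has drift $\chi'/\chi-z^3/2$ and $S$ follows the same equation as before. Under this law, $z$ is an ergodic diffusion with invariant measure $\chi^2\Pi$ and bounded moments. Its time averages converge uniformly over $|z_0|\le\ell$, since its hitting times of zero are tight. In particular, the event $\mathcal E$ in (D.4) has $\tilde{\mathbb P}$-probability tending to one.

By Girsanov's theorem, the relative entropy on $[0,T]$ is

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac12\tilde{\mathbb E}\int_0^T\Big(\frac{\chi'}{\chi}(z)+\frac{\kappa\nu^2z}{2S}\Big)^2dt.$$

If $\nu>0$, then $S_t\ge\nu^2\max(1,e^{I(0,t)})\to\infty$ in $\tilde{\mathbb P}$-probability, so $\tilde{\mathbb E}(z_t/S_t)^2\to0$. In either case, the entropy is $(E+o(1))T$. The entropy inequality

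$$\tilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$$

proves (D.4).

When $\nu=0$, we have $R_t=e^{I(0,t)}$. Thus (D.4) gives $\liminf t^{-1}\log\mathbb ER_t^p\ge pM-E-\kappa p$. Optimizing over $\chi$ completes (i).

Let $\tilde\kappa=\kappa$ in case (ii), and $\tilde\kappa=\kappa_0$ in case (iii). In both cases $\Lambda(q)>\tilde\kappa q$. Choose $\chi$ and $\varepsilon$ with

$$E+\varepsilon\le q(M-\tilde\kappa-\varepsilon).$$

By (D.3), choose $\ell$ with $\mathbb P(|z_s|>\ell)\le1/8$ for all $s$. For $y$ above a constant $y_0$, set $T=(\log y)/(M-\tilde\kappa-\varepsilon)$. If $t\ge T$, the Markov property and (D.4) show that, on $\{|z_{t-T}|\le\ell\}$,

$$\mathbb P\Big(\int_{t-T}^t(z^2-\tilde\kappa)\,ds\ge\log y\;\Big|\;\mathcal F_{t-T}\Big)\ge y^{-q}.$$

In case (ii), this event implies $S_t\ge\nu^2y$. Taking $y=\max(y_0,2+x/\nu^2)$ proves (3.3).

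In case (iii), $z$ has generator $\mathcal H_0$, and the ergodic theorem gives the almost sure limit. By the central limit theorem for ergodic diffusions (Bhattacharya, 1982), $s^{-1/2}\int_0^s(z^2-\kappa_0)\,du$ converges to a centered Gaussian. Its variance is finite because $\mathcal H_0$ has a spectral gap, and positive because the diffusion is reversible and $z^2$ is not constant.

For all large $s$, the event that this integral is nonnegative and $|z_s|\le\ell$ thus has probability at least $1/4$. Apply this at $s=t-T$, with $y=\max(y_0,2x)$. ∎

## E Proof of Theorem 5

We first remove the dependence on $T$ from the bound on $P$.

**Lemma 14 (Uniform error bound).** *For every $q\ge2$ there is $C$, independent of $T$, such that $\|P_{jl}(k\wedge\tau)\|_q\le Cd^{-1/2}$ for all $k\le T/\delta$ and all large $d$.*

*Proof.* We begin with a small-ball estimate for (D.1). For $\ell\ge1$, let $y=\ell z^2$ and $\Phi(z)=1+(1+y)^{-1}$, so that $1\le\Phi\le2$. The generator $\mathcal L$ of (D.1) satisfies

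$$\mathcal L\Phi-\ell^2z^2\Phi\le\ell\Big(\frac{3y-1}{(1+y)^3}-y\Big)+1+\kappa.$$

The fraction is negative for $y<1/3$ and is never more than $1/4$. The right side is therefore at most $-c\ell\Phi$ for large $\ell$. The resulting supermartingale gives

$$\mathbb E\big[e^{-\ell^2J_s}\mid\mathcal F_s\big]\le2e^{-c\ell},\qquad J_s=\int_s^{s+1}z^2du.$$

Thus $\mathbb P(J_s\le\ell^{-2}\mid\mathcal F_s)\le2e^{1-c\ell}$, and all negative moments of $J_s$ are bounded uniformly in $s$.

We have $R_t\ge e^{-\kappa}$ for $t\le1$, and $R_t\ge e^{-\kappa}\nu^2J_{t-1}$ for $t\ge1$. Let

$$\zeta_t^2=A_t^2/R_t=z_t^2(1+\nu^2/R_t)\ge z_t^2.$$

By (D.3), all moments of $\zeta_t$ are bounded uniformly in $t$. Conditioning successively on unit intervals also gives, for each $c'>0$,

$$\mathbb E\exp\Big(-c'\int_s^t\zeta_u^2\,du\Big)\le Ce^{-c(t-s)}.$$

Theorem 1 and the uniform integrability in Lemma 13 transfer these bounds to SGD. Let $k_n=\lceil n/\delta\rceil$, and set $\Theta_k=1$ and $Y_k=H_k=0$ for $k\ge\tau$. For large $d$ and all integers $n\le n'\le T$,

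$$\max_{k\le T/\delta}\|\zeta_j(k)1_{k<\tau}\|_q\le C,\qquad \Big\|\prod_{k_n\le k<k_{n'}}\Theta_k\Big\|_q\le Ce^{-c(n'-n)}.\tag{E.1}$$

Here $q$ is arbitrary, and the constants do not depend on $T$.

By linearity, the solution of (B.6) is a sum over the blocks $[k_n,k_{n+1})$. The $n$-th term is obtained by running (B.6) through that block from zero (from $P_{jl}(0)$ when $n=0$), and then multiplying by all later factors $\Theta_k$.

For $j=l$, (B.7) and (E.1) bound the $L^{2q}$ norm of each block's output by $Cd^{-1/2}$. By Cauchy–Schwarz and (E.1), the $L^q$ norms of the terms decay geometrically with their age. Their sum is at most $Cd^{-1/2}$.

For $j\ne l$, the diagonal bound just proved gives $\|H_k\|_{2q}\le C\delta d^{-1/2}$. The same argument then applies. ∎

**Lemma 15 (The shared part has few large eigenvalues).** *For fixed $t,x>0$, the number of eigenvalues of $K$ above $x$ at time $t$ is $o(m)$ in probability.*

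*Proof.* By (B.3), write $K_{jl}=\langle\mathbf k_j,\mathbf k_l\rangle$. Recursion (B.2) expresses $K_{jl}$ as a function of the two paths $A_j,A_l$. On paths bounded by a constant $\ell$, this function is Lipschitz in the supremum norm, uniformly in $d$. This follows from Gronwall's inequality, since $r_j\ge c_T$ and $h_1$ is Lipschitz on $[-\rho_a,\rho_a]$. For such paths,

$$|\mathbf k_j-\mathbf k_l|^2\le C_{T,\ell}\max_k|A_j(k)-A_l(k)|.$$

Fix $\varepsilon>0$. By tightness and exchangeability, we can discard a set of neurons of expected size at most $\varepsilon m$, and partition the rest into groups within which $|\mathbf k_j-\mathbf k_l|^2\le\varepsilon$. The number of groups $n_\varepsilon$ does not depend on $d$.

Project away the span of one representative from each group. The remaining Gram matrix has trace at most $\varepsilon m$. The expected number of eigenvalues above $x$ is thus at most $\varepsilon m+n_\varepsilon+\varepsilon m/x$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

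The next lemma shows that shared noise cannot confine an event to rare runs.

**Lemma 16 (Reverse hypercontractivity for adapted correlations).** *Let $B_1,\dots,B_n$ be Brownian motions in a common filtration, with $|d\langle B_j,B_l\rangle|\le c_a\,ds$ for $j\ne l$. Let $\mathcal E$ be a set of paths on $[0,t]$ of Wiener measure $w>0$. Suppose that $\mu>1$ and $\theta>0$ satisfy $(1+\theta)c_a<1-1/\mu$. Then, for $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon,w,\mu,\theta)$,*

$$\mathbb P\big(n^{-1}\#\{j:B_j\in\mathcal E\}\le\varepsilon w^\mu\big)\le\big((1+2^\mu)\varepsilon\big)^\theta.$$

*Proof.* Put $e=\varepsilon^{1/\mu}w$ and $M_j(s)=e+\mathbb P(B_j\in\mathcal E\mid\mathcal F_s)$, so that $e\le M_j\le2$. Future increments of $B_j$ are independent of $\mathcal F_s$. Hence $M_j$ is adapted to $B_j$, and martingale representation gives $dM_j=M_j\varphi_j\,dB_j$. Define

$$\Psi=\frac1n\sum_jM_j^\mu,\qquad \Omega=\frac1n\sum_jM_j^\mu\varphi_j^2.$$

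The drift of $\Psi$ is $\frac12\mu(\mu-1)\Omega$. Separating the diagonal terms and using Cauchy–Schwarz,

$$\frac{d\langle\Psi\rangle}{ds}\le\mu^2\Big[c_a\Big(\frac1n\sum_jM_j^\mu|\varphi_j|\Big)^2+\frac{2^\mu}{n}\Omega\Big]\le\mu^2\Big(c_a+\frac{(2/e)^\mu}{n}\Big)\Psi\Omega.$$

The drift of $\Psi^{-\theta}$ is therefore at most

$$\frac{\theta\mu^2}{2}\Psi^{-\theta-1}\Omega\Big[(1+\theta)\Big(c_a+\frac{(2/e)^\mu}{n}\Big)-\Big(1-\frac1\mu\Big)\Big].$$

This is nonpositive for large $n$. Thus $\Psi^{-\theta}$ is a bounded supermartingale, and $\mathbb E\Psi_t^{-\theta}\le w^{-\mu\theta}$.

On the event in the statement, $\Psi_t\le e^\mu+2^\mu\varepsilon w^\mu=(1+2^\mu)\varepsilon w^\mu$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.* Choose $\theta\in(0,1/2]$ as in Lemma 16. We may assume $\varepsilon<1/3$. We work at time $t$, on the event $\{\tau>t/\delta\}$, whose probability tends to one. For the stopped process, define

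$$Z=\Big(m^{-2}\sum_{j,l}(\sqrt d\,P_{jl})^8\Big)^{1/8}.$$

By Lemma 14, $\mathbb EZ^8\le C$ for large $d$, with $C$ independent of $t$.

*(i)* Let $w=\mathbb P(R_t>Lx)$, which we may assume is positive. Let $N^{(n)}$ be the fraction of the first $n$ neurons with $r_j>Lx$. Exchangeability gives $\mathbb E(N^{(m)}-N^{(n)})^2\le1/n$.

In any limit from Theorem 1, the value $R_j(t)$ is the same measurable function of $B_j$ for every $j$. The event $\{N^{(n)}\le3\varepsilon w^\mu\}$ is closed. Apply the portmanteau theorem and Lemma 16, letting $d\to\infty$ and then $n\to\infty$. This gives

$$\limsup_{d\to\infty}\mathbb P\big(N^{(m)}<2\varepsilon w^\mu\big)\le C\varepsilon^\theta.\tag{E.2}$$

Outside this event, choose a set $J$ of $\lceil2\varepsilon w^\mu m\rceil$ neurons with $r_j>Lx$. For large $d$, $|J|\le3\varepsilon m$. Hölder's inequality gives

$$\|P_J\|_F^2\le|J|^{3/2}\Big(\sum_{j,l}P_{jl}^8\Big)^{1/4}\le|J|\sqrt{3\varepsilon}\,\frac md\,Z^2.$$

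Except with probability $C\varepsilon^2$, we have $L^2\|P_J\|_F^2\le|J|/2$. Then at least $|J|/2$ eigenvalues of $P_J$ are at least $-1/L$.

By (B.3) and (B.4),

$$Q_J\succeq\Delta_J^{1/2}\Big(\frac2LI+P_J\Big)\Delta_J^{1/2}.$$

On a subspace of dimension at least $|J|/2$, the Rayleigh quotient of $Q$ is thus at least $\min_{j\in J}r_j/L>x$. The min-max principle gives $F_t(x)\ge\varepsilon w^\mu$.

*(ii)* Now let $J=\{j:r_j\le x\}$. On $J$, the diagonal term in (B.4) is at most $xI$. Interlacing and Weyl's inequality give

$$mF_t(3x)\le|J^c|+\#\{\text{eigenvalues of }K\text{ above }x\}+x^{-2}\sum_{j,l\in J}r_jr_lP_{jl}^2.$$

By Cauchy–Schwarz and Lemma 15,

$$F_t(3x)\le\frac{|J^c|}{m}+o_{\mathbb P}(1)+Z^2\,\frac md\cdot\frac1m\sum_j\min(r_j/x,1)^2.$$

By Theorem 1, the first term and the coefficient of $Z^2$ each have expectation at most $H+o(1)$. Also $\mathbb P(Z^2>\varepsilon^{-1/2})\le C\varepsilon^2$. Markov's inequality gives (ii), with bound $C\varepsilon^{1/2}$.

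Finally, $r_j/2\le Q_{jj}\le2r_j$ and $L\ge2$. The claims for $N_t$ therefore follow from (E.2) and from Markov's inequality for $|J^c|/m$. ∎

## F Proofs of Theorem 6, Corollary 8 and Theorem 9

*Proof of Theorem 6.* Choose $q>\alpha$, $\mu>1/(1-c_a)$ and $s>0$ so that

$$q\mu+s\le p',\qquad p+s<\min(\alpha,2).$$

Consider the dyadic levels $x=2^i\le2e^{t/C}$, $i\ge0$. If $C$ is large and $t\ge C$, Theorem 3(ii) gives $\mathbb P(R_t>Lx)\ge cx^{-q}$ at all these levels. It also gives

$$\mathbb P(R_t\ge x)+\psi\,\mathbb E\min(R_t/x,1)^2\le(1+\psi)\,x^{-p-s}\sup_u\mathbb ER_u^{p+s}.$$

Apply both parts of Theorem 5 at level $2^i$, with $\varepsilon_i=\varepsilon_02^{-is}$. For fixed $t$ there are finitely many levels. The limiting probability of any failure is at most a constant times

$$\varepsilon_0^\theta\sum_{i\ge0}2^{-is\theta}.$$

This is below $\varepsilon$ for small $\varepsilon_0$, independently of $t$. Monotonicity of $F_t$ and the bound $F_t\le1$ extend the estimates to all $x$ in (4.1), after enlarging $C$.

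The same proof applies to $N_t$. The condition $p+s<2$ was used only for the term multiplied by $\psi$, which proves the last assertion. ∎

*Proof of Corollary 8.* Apply Theorem 6 to $N_t$ with $p'<1$. Choose $y\ge1$ with $Cy^{-p}\le\varepsilon$, and take $t$ so large that $x=e^{t/C}\ge y$.

The rows outside the longest $\lceil\varepsilon m\rceil$ contribute at most $my$ to $\operatorname{tr}Q$. On the other hand,

$$\operatorname{tr}Q\ge mxN_t(x)\ge mx^{1-p'}/C.$$

The ratio is at most $\varepsilon$ for large $t$. ∎

*Proof of Theorem 9.* By Theorem 3(iii), $R_t/(e^{ct}s_t)\to0$ almost surely. Theorem 5(ii) therefore applies at $x=e^{ct}s_t/3$ with $H\to0$ as $t\to\infty$. This proves (i).

For (ii), fix $\mu>1/(1-c_a)$ and choose $q,s>0$ with $q\mu+s\le p$. Repeat the lower bound in the proof of Theorem 6 at the levels $2^is_t$, using Theorem 3(iii) in place of Theorem 3(ii). ∎
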